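# On the Convergence of No-regret Learning in Selfish Routing with Non-monotone Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the repeated non-atomic routing game. Krichene, Drighès and Bayen proved that no-regret algorithms which approximate the replicator dynamics (AREP algorithms) converge to the set of Nash equilibria when latencies are non-decreasing. We replace monotonicity by a condition that we call rigidity. In a rigid game with continuous, piecewise smooth latencies, convergence holds whichever no-regret AREP algorithm each player uses. Every piecewise smooth game is rigid after almost every polynomial perturbation of degree at most twice the number of edges. The condition is sharp: in a non-rigid game, convergence fails for some constant tolls or subsidies and some no-regret AREP algorithms. When the players of each population are identical and all learning rates agree, we also prove convergence for arbitrary Lipschitz latencies and almost every toll vector.

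## 1. Introduction

In a routing game, players choose paths in a network, and the cost of an edge depends on its load. This cost is usually assumed to increase with the load. The assumption fails when users share an expense, as in ride pooling or platooning, or when a transit line runs more often as demand grows. A network may combine such edges with congested ones. Its potential function is then neither convex nor concave, and we ask whether the population strategies $\mu^{(t)}$ still approach the set $\mathcal N$ of Nash equilibria.

For non-decreasing latencies, Blum et al. [3] show that no-regret play is close to equilibrium on most days. Fischer and Vöcking [7] analyze the replicator equation. Krichene, Drighès and Bayen [13, 14] obtain $\mu^{(t)}\to\mathcal N$ for no-regret AREP algorithms, and this is the theorem we improve. Krichene et al. [12] allow different polynomial learning rates for mirror descent. These results use convexity of the potential.

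Without convexity, Sandholm [17] and Hadikhanloo et al. [8] study continuous-time dynamics in potential games. Kleinberg et al. [11] and Héliou et al. [9] study multiplicative weights with finitely many players, including generic games. Anagnostides et al. [1] show that follow-the-regularized-leader can fail to converge for a non-convex objective, and that analyticity restores convergence. These works do not treat the AREP class with a continuum of different learners.

We obtain the following results.

1. If the game is *rigid* (Definition 3), and its continuous latencies are piecewise smooth or all monotone in the same direction, then $\mu^{(t)}\to\mathcal N$ under no-regret AREP algorithms, which may differ between players (Theorem 1).
2. Games with non-decreasing latencies are rigid, so the theorem of [13] is a special case. So are games with non-increasing latencies, polynomial games with generic leading coefficients, and almost all piecewise smooth games (Proposition 1).
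3. In every non-rigid game, convergence fails for some tolls, possibly negative, and some no-regret AREP algorithms (Theorem 2).
4. With identical players in each population and common learning rates, Lipschitz latencies and generic tolls suffice (Theorem 3).

The last result follows from standard stochastic approximation [2]. That method does not give the first. When players differ, every flow is a rest point, since it can be realized with pure strategies. Their learning rates also need not be comparable, as asynchronous stochastic approximation usually requires [4]. Moreover, partial updates of a non-convex function can cycle, as Powell [16] showed. We instead locate a hypothetical increase of the potential at a point where few paths are tied, and exclude it by a version of Sard's theorem along curves.

Section 2 defines the model, and Section 3 studies rigidity. We prove convergence of the relative losses in Section 4, and of the strategies in Section 5.

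## 2. Online learning in the routing game

### 2.1 Routing game

The players form a non-atomic probability space $(\mathcal X,m)$, divided into populations $\mathcal X_1,\dots,\mathcal X_K$ of positive mass. Population $k$ has a finite set of paths $\mathcal P_k$ in a graph with edge set $E$. Let $\mathcal P$ be the disjoint union of these sets, and $M$ the edge-path incidence matrix.

Player $x\in\mathcal X_k$ uses a distribution $\pi(x)$ on $\mathcal P_k$, measurable in $x$. The resulting flow is $\mu_p=\int_{\mathcal X_k}\pi_p(x)\,dm(x)$. Flows form a product of simplices $\Delta$. Writing $w(S)=\sum_{p\in S}w_p$, its tangent space is
$$L=\{w\in\mathbb R^{\mathcal P}: w(\mathcal P_k)=0\text{ for all }k\}.$$

Each edge has a continuous latency $c_e:[0,1]\to\mathbb R$. The edge loads are $M\mu$, and the path losses are $\ell(\mu)=M^\top c(M\mu)$. A *toll vector* $\tau\in\mathbb R^E$ replaces $c_e$ by $c_e+\tau_e$.

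A latency is *piecewise smooth* if $[0,1]$ is a finite union of closed intervals, on each of which it agrees with a $C^\infty$ function on $\mathbb R$.

**Assumption 1.** The latencies are all piecewise smooth, or all non-decreasing, or all non-increasing.

### 2.2 Nash equilibria

A flow is in $\mathcal N$ if each population uses only paths of minimal loss. The potential
$$V(\mu)=\sum_e\int_0^{(M\mu)_e}c_e(s)\,ds$$
satisfies $\nabla V=\ell$. Its minimizers are equilibria, but there may be others.

The *relative loss* $g(\mu)$ is the orthogonal projection of $\ell(\mu)$ on $L$. It records the loss differences within each population.

### 2.3 Online learning model

On day $t$, player $x$ uses $\pi^{(t)}(x)$ and observes her population's part of $\ell^{(t)}=\ell(\mu^{(t)})$. We write $g^{(t)}=g(\mu^{(t)})$ and $V^{(t)}=V(\mu^{(t)})$.

**Definition 1 (No regret).** A player has no regret if, for some weights $\gamma_t\ge0$ with $\sum_t\gamma_t=\infty$, each of her paths $p$ satisfies
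$$\limsup_{T\to\infty}\frac{\sum_{t\le T}\gamma_t\big(\langle\pi^{(t)},\ell^{(t)}\rangle-\ell_p^{(t)}\big)}{\sum_{t\le T}\gamma_t}\le0 .$$

**Definition 2 (AREP, after [13]).** A player's update is AREP if
$$\pi_p^{(t+1)}-\pi_p^{(t)}=\eta_t\pi_p^{(t)}\big(\langle\pi^{(t)},\ell^{(t)}\rangle-\ell_p^{(t)}\big)+\eta_tU_p^{(t+1)},\tag{1}$$
where $0\le\eta_t\to0$ and, for every $H>0$,
$$\lim_{s\to\infty}\ \sup\Big\{\Big\|\sum_{r=s}^{t}\eta_rU^{(r+1)}\Big\|:\ t\ge s,\ \sum_{r=s}^{t}\eta_r<H\Big\}=0 .$$

Cutting a sum into pieces on which $\sum\eta_r\in[1,2)$, plus a remainder, gives numbers $\epsilon_s\to0$ such that
$$\Big\|\sum_{r=s}^{t}\eta_rU^{(r+1)}\Big\|\le\epsilon_s\Big(1+\sum_{r=s}^{t}\eta_r\Big)\qquad(t\ge s).\tag{2}$$

We say that *play is no-regret AREP* if almost every player satisfies both definitions. The sequences $\gamma,\eta,U$ may depend on the player, with no uniformity. The increments of almost every player vanish, so by dominated convergence
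$$\mu^{(t+1)}-\mu^{(t)}\to0 .\tag{3}$$

## 3. Rigid games

A *partition* $\mathcal Q$ divides each $\mathcal P_k$ into blocks. A flow is *$\mathcal Q$-balanced* if paths in the same block have the same loss.

**Definition 3 (Rigidity).** A *balanced set* is a connected set of flows that, for some partition $\mathcal Q$, are all $\mathcal Q$-balanced and have the same block masses $(\mu(Q))_{Q\in\mathcal Q}$. The game is *rigid* if $g$ is constant on every balanced set. It is *strictly rigid* if $M\mu$ is constant on every balanced set.

Thus, in a rigid game, moving traffic continuously between paths that stay tied cannot change any loss difference. Strict rigidity implies rigidity.

**Example.** Take one population and three parallel links, with latencies $s$, $1-s$ and $1/2$. The flow $(a,1-a,0)$ has losses $(a,a,1/2)$. These flows form a balanced set for the partition $\{1,2\},\{3\}$, so the game is not rigid.

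The example depends on an exact cancellation of slopes. We now show that such behavior is exceptional. Part (b) below is a Bertini-type dimension count. Part (c) is a transversality argument at several points, with "almost all" understood as in Hunt, Sauer and Yorke [10].

**Proposition 1.**

(a) If the latencies are all non-decreasing, or all non-increasing, the game is rigid.

(b) Let $D\ge1$. There is a null set in $\mathbb R^E$, depending only on $D$ and the path sets, such that polynomial latencies $c_e(s)=a_es^D+(\text{lower-order terms})$ give a strictly rigid game whenever $a$ is outside this set.

(c) Let the $c_e$ be piecewise smooth. For Lebesgue-almost every family of polynomials $b=(b_e)$ of degree at most $2|E|$, the latencies $c_e+b_e$ give a strictly rigid game.

*Proof.* There are finitely many partitions, so fix one, and let
$$W=\{Mw:\ w(Q)=0\text{ for all }Q\in\mathcal Q\}.$$
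Any two load vectors $f,f'$ from a balanced set satisfy
$$f-f'\in W,\qquad c(f)\perp W.\tag{4}$$
For $J\subset E$, let $W_J$ be the subspace of vectors in $W$ that vanish outside $J$.

(a) By (4), $\sum_e(c_e(f_e)-c_e(f'_e))(f_e-f'_e)=0$. All terms have the same sign, so each vanishes and $c(f)=c(f')$.

(b) Call $a\in\mathbb C^E$ exceptional if some non-zero $w$ in the complexification $W^{\mathbb C}$ satisfies
$$\sum_e a_ew_e^Dw'_e=0\quad\text{for all }w'\in W.\tag{5}$$
Suppose $w$ has support $J$, and let $j=\dim W_J$. The equations with $w'\in W_J$ are $j$ independent linear conditions on $a$. Up to scaling, $w$ ranges over a set of dimension $j-1$. Hence the exceptional vectors lie in an algebraic hypersurface, whose real points form a null set.

Now let $a$ be non-exceptional, and fix $f'$. The complex solutions $f$ of (4), with orthogonality read bilinearly, form an algebraic set. It is bounded, since otherwise dividing by $\|f\|^D$ and taking a limit gives a solution of (5). A bounded complex affine algebraic set is finite. The loads of a balanced set therefore form a finite connected set, which is a point.

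(c) Write $N=|E|$, and extend the $c_e$ to Lipschitz functions on $\mathbb R$. Suppose the perturbed game has a balanced set $C$ with non-constant loads, so that $MC$ is infinite. The points of $C$ are critical for $V$ on the affine space with the given block masses. By Sard's theorem, applied to each of the finitely many smooth pieces, the interval $V(C)$ is null. So $V$ is constant on $C$.

Passing to an infinite subset of $MC$ once for each edge, we can make each coordinate either constant or injective. Let $J$ be the set of injective coordinates, and $j=\dim W_J\ge1$. Choose $N+1$ points $f^0,\dots,f^N$ of this subset. Then $f^i-f^0\in W_J$, and
$$(c+b)(f^i)\perp W_J\quad(0\le i\le N),\qquad\sum_e\int_{f^0_e}^{f^i_e}(c_e+b_e)=0\quad(1\le i\le N).$$

These are $(N+1)j+N$ affine equations in $b$. They are independent: for $e\in J$, Hermite interpolation of a primitive of $b_e$ lets us prescribe all the values $b_e(f_e^i)$ and all the integrals of $b_e$ above. The configurations $(f^0,\dots,f^N)$ have only $N+Nj$ parameters. Solving the equations locally, we see that $b$ lies in a countable union of Lipschitz images of subsets of $\mathbb R^{n-j}$, where $n$ is the number of coefficients of $b$. This is a null set. ∎

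## 4. Convergence of the relative losses $g^{(t)}$

Throughout this section, play is no-regret AREP. A *window* is a finite interval of days.

### 4.1 AREP updates near a fixed loss vector

For $h\in L$, let $\mathcal Q(h)$ be the partition of each $\mathcal P_k$ into level sets of $h$. An *upper set* of $h$ is a non-empty proper subset of some $\mathcal P_k$ of the form $\{p\in\mathcal P_k:h_p>a\}$. Define the linear map
$$u(w)=(w(S))_{S\text{ an upper set of }h}.$$
On $\Delta$, the vector $u(\mu)$ determines the masses of the blocks of $\mathcal Q(h)$.

A closed ball $B\subset L$ of positive radius, centered at $h$, is *small* if there is $\beta>0$ with the following property: $h'_p-h'_q\ge\beta$ whenever $h'\in B$ and $p,q$ are paths of one population with $h_p>h_q$. Every sufficiently small radius gives such a ball. We use two facts about $h'\in B$.

- **(F1)** The partition $\mathcal Q(h')$ refines $\mathcal Q(h)$. If it has no more blocks, the two are equal.
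- **(F2)** If $\mathcal Q(h')=\mathcal Q(h)$, $w\in L$ and $u(w)\le0$, then $\langle h',w\rangle\le-\beta\|u(w)\|_1$.

Fact (F2) holds because, on each $\mathcal P_k$, the vector $h'$ is a constant plus a combination of indicators of upper sets, with coefficients at least $\beta$.

**Lemma 1.** Let $B$ be a small ball centered at $h$, and $S\subset\mathcal P_k$ an upper set of $h$. Suppose $g^{(t)}\in B$ on windows $[s_i,t_i]$ with $s_i\to\infty$. Then, for almost every player in $\mathcal X_k$,
$$\limsup_i\big(\pi^{(t_i)}(S)-\pi^{(s_i)}(S)\big)\le0 .$$
The same inequality holds with $\mu$ in place of $\pi$.

*Proof.* Let $y_t=\pi^{(t)}(S)$. On the windows, the replicator field in (1), summed over $S$, equals
$$\sum_{p\in S}\ \sum_{q\in\mathcal P_k\setminus S}\pi^{(t)}_p\pi^{(t)}_q\big(\ell^{(t)}_q-\ell^{(t)}_p\big)\le-\beta y_t(1-y_t).$$
If the claim fails, there are $0<a<b<1$ such that $y_{s_i}<a$ and $y_{t_i}>b$ along a subsequence. Since the increments vanish, there are subwindows on which $y_t\in[a,b]$ and $y$ rises by $b-a-o(1)$. Let $H_i$ be the sum of the learning rates over the steps of such a subwindow. By (2),
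$$b-a-o(1)\le-\beta a(1-b)H_i+o(1)(1+H_i),$$
which is impossible for large $i$. The statement for $\mu$ follows from Fatou's lemma for bounded functions. ∎

### 4.2 Sard's theorem along a curve

The next proof adapts the usual induction for Sard's theorem [15]. For definable functions, a related chain rule along curves is obtained by stratification in [5].

**Lemma 2.** Let $Y$ be a second countable smooth manifold, $\Psi:Y\to\mathbb R^d$ a $C^\infty$ map, and $\zeta:I\to\mathbb R^d$ any function on an interval. Let $A$ be the set of $s$ at which $\zeta$ is differentiable and for which some $z(s)\in Y$ satisfies
$$\Psi(z(s))=\zeta(s),\qquad\zeta'(s)\notin\operatorname{Im}d\Psi(z(s)).$$
Then $A$ is null.

*Proof.* We use induction on $n=\dim Y$. If $n=0$, then $Y$ is countable. The points at which $\zeta$ takes a given value with non-zero derivative are isolated from each other, so $A$ is countable.

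Let $n\ge1$. Splitting $A$ into countably many parts, we may assume that $d\Psi(z(s))$ has constant rank $\rho$. We may also assume that all $z(s)$ lie in one bounded coordinate box, with coordinates $(w,y)$, where $w$ consists of $\rho$ components of $\Psi$. The rank condition then gives $\partial_y\Psi(z(s))=0$.

Suppose some higher $y$-derivative of $\Psi$ is non-zero at $z(s)$. Taking one of minimal order, we find that $z(s)$ lies on a hypersurface $\{\phi=0,\ d\phi\ne0\}$, where $\phi$ is a $y$-derivative of a component of $\Psi$. There are countably many such hypersurfaces. Restricting $\Psi$ to one of them can only shrink the image of its differential. By induction these $s$ form a null set, which we remove from $A$.

Fix a remaining $s$, and write $z=z(s)=(w,y)$. For another $\tilde s\in A$, write $\tilde z=z(\tilde s)=(\tilde w,\tilde y)$. All $y$-derivatives of $\Psi$ vanish at $z$, so for $\tilde z$ near $z$,
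$$\zeta(\tilde s)-\zeta(s)=\partial_w\Psi(z)(\tilde w-w)+O(\|\tilde z-z\|\,\|\tilde w-w\|)+O(\|\tilde z-z\|^{n+1}).$$
The entries of $\tilde w-w$ are entries of $\zeta(\tilde s)-\zeta(s)$, so they are $O(|\tilde s-s|)$ as $\tilde s\to s$. Apply a linear form that vanishes on $\operatorname{Im}d\Psi(z)$ and equals $1$ at $\zeta'(s)$. This gives
$$(1+o(1))\,|\tilde s-s|\le O(\|\tilde z-z\|\,|\tilde s-s|)+O(\|\tilde z-z\|^{n+1}).$$
Hence there is a positive integer $j$, depending on $s$, such that
$$|\tilde s-s|\le j\,\|\tilde z-z\|^{n+1}\quad\text{whenever }|\tilde s-s|\le1/j\text{ and }\|\tilde z-z\|\le1/j .$$

Consider the points of $A$ with a given $j$ in a given interval of length $1/j$. Cover the box by $O(\delta^{-n})$ cubes of diameter $\delta\le1/j$. The points that $z$ sends into one cube form a set of diameter at most $j\delta^{n+1}$. The total outer measure is therefore $O(\delta)$, and we let $\delta\to0$. ∎

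**Lemma 3.** Suppose Assumption 1 holds, and let $B$ be a small ball centered at $h$. Let $z:I\to\Delta$ satisfy $g(z(s))\in B$ and $\mathcal Q(g(z(s)))=\mathcal Q(h)$ for all $s$. If every component of $u\circ z$ is non-increasing and $V\circ z$ is non-decreasing, then both have derivative zero almost everywhere.

*Proof.* Suppose first that the latencies are piecewise smooth. The function $\zeta=(u\circ z,V\circ z)$ has monotone components, so it is differentiable almost everywhere. There are finitely many smooth functions $\tilde V$ such that, at each flow, one of them has the same value and gradient as $V$. Apply Lemma 2 to each map $(u,\tilde V)$ on the affine hull of $\Delta$. For almost every $s$, we obtain $w\in L$ with
$$u(w)=(u\circ z)'(s)\le0,\qquad\langle g(z(s)),w\rangle=(V\circ z)'(s)\ge0 .$$
By (F2), both quantities vanish.

If the latencies are non-decreasing, $V$ is convex. For $s<\tilde s$, (F2) gives
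$$0\le V(z(\tilde s))-V(z(s))\le\langle g(z(\tilde s)),z(\tilde s)-z(s)\rangle\le-\beta\|u(z(\tilde s))-u(z(s))\|_1,$$
so both functions are constant. In the concave case, use $g(z(s))$ in the inner product. ∎

### 4.3 Convergence of the potential

We apply Lemma 3 to curves extracted from the play. Given days $r_i(s)$ for $s\in I$, a *limit curve* is a cluster point $z$ of the maps $s\mapsto\mu^{(r_i(s))}$ in the compact product space $\Delta^I$. Any two values $z(s),z(\tilde s)$ are then limits along a common subsequence. No continuity of $z$ is needed.

**Lemma 4.** Suppose the game is rigid and Assumption 1 holds. For every $\rho>0$, there are $\delta>0$ and $t_0$ such that, on any window after $t_0$ where $V^{(t)}$ oscillates by at most $\delta$, the vectors $g^{(t)}$ have diameter at most $\rho$.

*Proof.* Otherwise there are windows, tending to infinity, on which $g^{(t)}$ has diameter greater than $\rho$ and $V^{(t)}$ tends uniformly to a constant. Let $\Omega$ be the set of subsequential limits of vectors $g^{(t)}$ taken from these windows. Choose $h\in\Omega$ such that $\mathcal Q(h)$ has as many blocks as possible. Let $B$ be a small ball centered at $h$, of radius less than $\rho/2$.

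Along a subsequence, the windows contain days at which $g^{(t)}$ tends to $h$. Around each such day, take the maximal subwindow $[s_i,t_i]$ on which $g^{(t)}\in B$. It is not the whole window, so one of its endpoints is adjacent to a day with $g^{(t)}\notin B$. Passing to a further subsequence, assume that $\mu^{(s_i)}\to\mu^-$, that $\mu^{(t_i)}\to\mu^+$, and that the sets $\{\mu^{(t)}:s_i\le t\le t_i\}$ converge in Hausdorff distance to a compact set $C$.

By (3), $C$ is connected, and $g(C)$ contains both $h$ and a point of the boundary of $B$. The potential is constant on $C$. Since $g(C)\subset\Omega\cap B$, the choice of $h$ and (F1) give $\mathcal Q(g(\mu))=\mathcal Q(h)$ on $C$. Finally, Lemma 1 gives
$$u(\mu^+)\le u(\mu)\le u(\mu^-)\qquad(\mu\in C).$$

If $u(\mu^+)=u(\mu^-)$, then $C$ is a balanced set on which $g$ is not constant. This contradicts rigidity.

Otherwise $a=\mu^-(S)-\mu^+(S)>0$ for some upper set $S$. For $s\in(0,a)$, let $r_i(s)$ be the first day of $[s_i,t_i]$ with $\mu^{(t)}(S)\le\mu^-(S)-s$, or $t_i$ if there is none. A limit curve $z$ takes values in $C$, and $u\circ z$ is non-increasing by Lemma 1. By (3), the mass that $z(s)$ puts on $S$ is exactly $\mu^-(S)-s$. This contradicts Lemma 3. ∎

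**Proposition 2.** If the game is rigid and Assumption 1 holds, then $V^{(t)}$ and $g^{(t)}$ converge.

*Proof.* Call $h\in L$ *ascending* if, for every neighborhood $O$ of $h$, there is $\delta>0$ and there are arbitrarily late windows $[s,t]$ on which the relative losses stay in $O$ and $V^{(t)}-V^{(s)}\ge\delta$.

*Claim.* Suppose windows $[s_i,t_i]$ with $s_i\to\infty$ satisfy $V^{(s_i)}\le a<b\le V^{(t_i)}$. For $v\in(a,b)$, let $r_i(v)$ be the first day of the window with $V^{(t)}\ge v$. Then every limit point of $(g^{(r_i(v))})_i$ is ascending.

To prove the claim, fix $\rho>0$, and take $\delta<v-a$ for which Lemma 4 holds. Consider the subwindow that ends at $r_i(v)$ and starts on the last preceding day with $V^{(t)}\le v-\delta/2$. The potential rises by at least $\delta/2$ on it. By (3), its oscillation is at most $\delta$ for large $i$. The relative losses on this subwindow therefore stay within $\rho$ of $g^{(r_i(v))}$. As $\rho$ is arbitrary, the claim follows.

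Suppose $V^{(t)}$ does not converge. It then crosses some interval upward infinitely often, so ascending vectors exist by the claim. Choose an ascending $h$ such that $\mathcal Q(h)$ has as many blocks as possible, and a small ball $B$ centered at $h$. After passing to a subsequence, the definition gives numbers $a<b$ and windows as in the claim, on which $g^{(t)}\in B$.

Let $z:(a,b)\to\Delta$ be a limit curve for the days $r_i(v)$. Each $g(z(v))$ lies in $B$ and is ascending. Thus $\mathcal Q(g(z(v)))=\mathcal Q(h)$ by (F1). By Lemma 1, $u\circ z$ is non-increasing. By (3), $V(z(v))=v$. This contradicts Lemma 3.

Hence $V^{(t)}$ converges. Lemma 4 then shows that $g^{(t)}$ is a Cauchy sequence. ∎

## 5. Convergence of strategies $\mu^{(t)}$

### 5.1 A sufficient condition

**Lemma 5.** If play is no-regret AREP and $g^{(t)}$ converges, then $d(\mu^{(t)},\mathcal N)\to0$, and the limit points of $\mu^{(t)}$ form a balanced set.

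*Proof.* Let $h=\lim g^{(t)}$. Fix a population, let $p$ be one of its paths minimizing $h$, and let $S$ be the set of its paths that do not minimize $h$. If $S$ is non-empty, it is an upper set, and for some $\beta>0$ each player satisfies
$$\langle\pi^{(t)},\ell^{(t)}\rangle-\ell^{(t)}_p\ge\beta\,\pi^{(t)}(S)-o(1).$$
No regret forces $\liminf_t\pi^{(t)}(S)=0$. Lemma 1 applies to all sufficiently late windows, so $\pi^{(t)}(S)\to0$ for almost every player. By dominated convergence, $\mu^{(t)}(S)\to0$.

Every limit point thus has relative loss $h$ and uses only paths minimizing $h$, so it lies in $\mathcal N$. The limit points are $\mathcal Q(h)$-balanced with the same block masses. They form a connected set by (3). ∎

### 5.2 Convergence to Nash equilibria

**Theorem 1.** Consider a rigid routing game that satisfies Assumption 1. If play is no-regret AREP, then
$$\lim_{t\to\infty}d(\mu^{(t)},\mathcal N)=0,$$
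and the potential and the relative losses converge. If the game is strictly rigid, as in cases (b) and (c) of Proposition 1, the edge loads converge to those of a single equilibrium.

*Proof.* Combine Proposition 2 and Lemma 5. Under strict rigidity, all limit points have the same loads, since they form a balanced set. ∎

**Example: the Hedge algorithm.** Suppose each player starts from a fully supported distribution and updates by $\pi_p^{(t+1)}\propto\pi_p^{(t)}e^{-\eta_t\ell_p^{(t)}}$, with her own rates $\eta_t\to0$ satisfying $\sum\eta_t=\infty$. A Taylor expansion gives (1) with $U^{(t+1)}=O(\eta_t)$. With weights $\gamma_t=\eta_t$, the standard bound on cumulative regret [13] is $\ln(1/\pi^{(0)}_{\min})+O(\sum_{t\le T}\eta_t^2)$, which is $o(\sum_{t\le T}\eta_t)$. Play is therefore no-regret AREP, and converges to $\mathcal N$ in each class of games in Proposition 1.

### 5.3 Necessity of rigidity

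**Theorem 2.** Suppose a game with continuous latencies is not rigid. Fix positive rates $\eta_t\downarrow0$ with $\sum\eta_t=\infty$. There are a toll vector $\tau\in\mathbb R^E$ and no-regret AREP play in the tolled game such that $\mu^{(t)}$ has a limit point outside $\mathcal N$. All players use the rates and weights $\eta_t$, and they form finitely many groups of identical players.

*Proof.* Let $C$ be a balanced set, with partition $\mathcal Q$, on which $g$ is not constant. Since $C$ is connected, it contains $\nu,\nu'$ with $h=g(\nu')-g(\nu)\ne0$ and $\|\nu-\nu'\|_1<2\min_km(\mathcal X_k)$.

In a population where $h$ is not constant, these two flows use a common path. That path cannot both minimize and maximize $h$. Exchanging $\nu$ and $\nu'$ if necessary, we may assume that $\nu'$ uses a path that does not minimize $h$.

Set $\tau=-c(M\nu)$. In the tolled game, $C$ is still balanced and all paths are tied at $\nu$. The relative loss at $\nu'$ is $h$, so $\nu'\notin\mathcal N$.

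For each block $Q$ with $\nu(Q)>0$, form a group of players of mass $\nu(Q)$ in the corresponding population. Realize $\mu\in C$ by letting this group use the distribution $(\mu_p/\nu(Q))_{p\in Q}$. The paths in $Q$ are tied, so the replicator term in (1) vanishes for every player.

Measure elapsed time by $\sum\eta_t$. For each $j\ge1$, connectedness gives a finite chain in $C$ from $\nu$ to $\nu'$ and back, with steps of size at most $1/j$. In phase $j$, play first waits at $\nu$. It then follows this chain, pausing for a time between $1$ and $1+\eta_0$ after each step.

The perturbations $\eta_tU^{(t+1)}$ are exactly the players' jumps. Their sizes tend to zero, and a bounded time interval contains boundedly many of them. The updates are therefore AREP. No regret accrues at $\nu$, and losses are bounded. If the $j$th wait is at least $j$ times the total duration of the first $j$ excursions, every player has no regret. Yet $\nu'$ is visited infinitely often. ∎

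This play can be generated by algorithms that are no-regret and AREP against every bounded loss sequence. Each player follows the schedule while the losses are as predicted, and otherwise switches permanently to Hedge from the uniform distribution.

**Corollary 1.** For piecewise smooth latencies, the following are equivalent: (i) for every toll vector, all no-regret AREP play converges to $\mathcal N$; (ii) for every toll vector, the game is rigid.

*Proof.* Apply Theorems 1 and 2 to the tolled games. ∎

The construction uses only a balanced set that contains a flow where all paths are tied and a flow outside $\mathcal N$. In the example of Section 3, take $\nu=(\tfrac12,\tfrac12,0)$ and $\nu'=(\tfrac34,\tfrac14,0)$. One group suffices, so monotonicity cannot simply be deleted from the theorem of [13].

With two groups, convergence in that example fails for every $\tau$ near $(\tfrac14,0,0)$. The flows with $\mu_3=\tau_1-\tau_2$ form a balanced segment. All three links are tied where $\mu_1=\tfrac12+\tau_3-\tau_1$, and the other interior points of the segment are not equilibria. So generic tolls alone do not suffice when players differ.

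### 5.4 Identical players and Lipschitz latencies

**Theorem 3.** Let the latencies be Lipschitz, with no monotonicity assumption. For almost every toll vector, the following holds. Suppose play is no-regret AREP, the players of each population use the same strategy, and all populations share rates with $\sum\eta_t=\infty$. Then $d(\mu^{(t)},\mathcal N)\to0$ and the edge loads converge.

*Proof.* Fix a face of $\Delta$. Its loads span an affine space with direction $W$; let $\Pi$ be the orthogonal projection on $W$. A rest point of the replicator equation in the relative interior of this face has loads $f$ satisfying $\Pi c(f)=-\Pi\tau$. The map $f\mapsto\Pi c(f)$ is Lipschitz between spaces of equal dimension. By the area formula [6, 3.2.3], almost every value has finitely many preimages in a bounded set. Hence, for almost every $\tau$, the rest points have finitely many load vectors, and $V$ takes finitely many values on them.

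We use the following result of Benaïm [2, Propositions 4.1 and 6.4, Theorem 5.7]. Consider a sequence in a compact invariant set that discretizes a Lipschitz vector field, with vanishing non-summable steps and perturbations as in Definition 2. Suppose a continuous function decreases strictly along non-stationary solutions, and its values at rest points form a set with empty interior. Then all limit points of the sequence are rest points.

Along the replicator equation, $\dot V=-\sum_km(\mathcal X_k)\operatorname{Var}_{\pi^k}(\ell)$, where $\pi^k$ is the strategy of population $k$. This is negative except at rest points, so the result applies. By (3), the limiting loads form a connected subset of a finite set. The loads therefore converge, hence so does $g^{(t)}$, and Lemma 5 concludes. ∎

## 6. Summary

No-regret AREP play converges to the set of Nash equilibria in every rigid game that satisfies Assumption 1. This includes games with congestion only, games with economies of scale only, and almost all piecewise smooth games that combine the two. For piecewise smooth latencies, rigidity under all tolls is exactly the condition for convergence under all tolls.

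The results give no rate, and they do not assert that path flows converge to a single point. We also do not know whether Theorem 1 holds for all rigid games with merely Lipschitz latencies.

## References

[1] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004, 2026.

[2] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[3] A. Blum, E. Even-Dar, K. Ligett. Routing without regret. *PODC*, 2006.

[4] V. Borkar. Asynchronous stochastic approximations. *SIAM J. Control Optim.* 36, 1998.

[5] D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20, 2020.

[6] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[7] S. Fischer, B. Vöcking. On the evolution of selfish routing. *ESA*, 2004.

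[8] S. Hadikhanloo, R. Laraki, P. Mertikopoulos, S. Sorin. Learning in nonatomic games, Part I. arXiv:2107.01595, 2021.

[9] A. Héliou, J. Cohen, P. Mertikopoulos. Learning with bandit feedback in potential games. *NeurIPS*, 2017.

[10] B. Hunt, T. Sauer, J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 1992.

[11] R. Kleinberg, G. Piliouras, É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. *STOC*, 2009.

[12] S. Krichene, W. Krichene, R. Dong, A. Bayen. Convergence of heterogeneous distributed learning in stochastic routing games. *Allerton*, 2015.

[13] W. Krichene, B. Drighès, A. Bayen. On the convergence of no-regret learning in selfish routing. *ICML*, 2014.

[14] W. Krichene, B. Drighès, A. Bayen. Learning Nash equilibria in congestion games. arXiv:1408.0017, 2014.

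[15] J. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

[16] M. J. D. Powell. On search directions for minimization algorithms. *Math. Programming* 4, 1973.

[17] W. Sandholm. Potential games with continuous player sets. *J. Econom. Theory* 97, 2001.
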